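# Adaptive Experimentation with Many Encouragements: Efficiency Bounds via Take-Up Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately an average treatment effect (ATE) can be estimated when the experimenter chooses adaptively among many encouragements whose effects on take-up are unknown. We assume bounded outcomes, unconfounded compliance, and finitely many covariate strata with known shares. For every instrument space and every class of take-up functions, we reduce this problem to a bandit problem that involves no outcomes. In the worst case over outcome laws with bounded residual variance, and at accuracies $o(1/\log^2T)$, the two problems need the same number of rounds $T$ up to a factor $2+o(1)$. For linear first stages on a ball, or on a cube under a logarithmic dimension condition, the factor is $1+o(1)$ when efficiency is measured by the Gaussian tail exponent. We then solve two single-stratum linear models. For a weak first stage on a ball of dimension $m\to\infty$, with concentration parameter $\mu^2\to\infty$, the best normalized precision is asymptotically $\mu^4/(1+\sqrt{1+\mu^2/m})^2$. Non-adaptive designs obtain at most $\mu^2$. For factorial encouragements, we find the optimal rate for every profile of factor effects whose total strength diverges, and we attain it in two batches.

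## 1 Introduction

An experimenter who cannot impose a treatment can usually promote it in many ways. A sign-up page has many adjustable features, and a health campaign can choose among thousands of messages. The precision of the experiment depends on how far the chosen encouragement moves take-up, which is unknown at the start.

Oprescu, Cho and Kallus [18] developed adaptive experimentation under noncompliance for a binary instrument. They derived the variance-optimal assignment probability and an estimator that attains the resulting bound. They left multi-valued and continuous instruments open. With a binary instrument the room for improvement is limited, because their bound under uniform assignment is at most twice its minimum.

With many encouragements, **the best instrument may be impossible to learn within the experiment**. A bound that assumes a known optimal design is then unattainable. The correct bound must account for the rounds spent finding a strong instrument, and for what remains unknown about the first stage at the end.

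We derive such bounds for bounded outcomes and finitely many strata with known shares, under unconfounded compliance. Our contributions are as follows.

- We prove a **reduction to a take-up bandit** for arbitrary instrument spaces and first-stage classes. It determines the minimax sample size within a factor $2+o(1)$ at accuracies $o(1/\log^2T)$ (Theorem 1).
- We introduce **first-stage probing**, which reproduces the oracle instrumental-variable (IV) estimator using three short follow-up experiments. For linear first stages on a ball or cube, under a mild dimension condition, it makes the reduction exact in the tail exponent (Theorem 2).
- We obtain a **closed-form local efficiency bound over all adaptive designs** for one stratum and a weak linear first stage on a high-dimensional ball, and we attain it. When the first stage is hard to learn, adaptivity turns precision $\mu^2$ into $\mu^4/4$ (Theorem 3).
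- We give the **instance-optimal rate for factorial encouragements** in one stratum with a linear first stage. Adaptivity can improve the rate from $T^{-1/4}$ to $T^{-1/2}$ (Theorem 4).

## 2 Related Work

**Adaptive ATE Estimation.** For directly assigned treatments, adaptive designs can learn the Neyman allocation [8, 11], and Armstrong [2] shows that further adaptivity gives no first-order gain. Oprescu et al. [18] treat a binary instrument using the identification result of Wang and Tchetgen Tchetgen [21]. These analyses fix the model as the sample grows, so learning the design is asymptotically free.

**Adaptive Choice of Instruments.** Chandak et al. [4], motivated by high-dimensional encouragements, optimize the assignment policy for a given estimator by gradient methods. Zhao et al. [22] study best-treatment identification with a square, invertible compliance matrix. Kallus [10] studies regret when the arms are instruments. To our knowledge, no earlier work determines the efficiency bound when the instrument space is too rich to learn.

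**Many Weak Instruments.** With a given design, an unknown high-dimensional first stage inflates the variance [3, 5]. Consistent testing fails unless the concentration parameter outgrows the square root of the number of instruments [16]. We borrow sample splitting [1] and the device of residualizing the first stage on the structural error [17].

**Bandits and Channel Training.** Our explore-then-commit designs follow linear bandit methods [19], and our multiscale search resembles Hyperband [14]. Recent work studies the power of adaptivity [15] and exact high-dimensional regret [20] for linear rewards. Bandit phase retrieval [13] has a quadratic reward, as our problem does, but its feedback is also quadratic. The algebra of our exploration fraction parallels the power split of Hassibi and Hochwald [9], who optimize within a class of training schemes. Our converse covers all adaptive designs and estimators.

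## 3 Background and Setup

Units arrive independently from a law $P$. Each has a stratum $X\in\{1,\dots,M\}$, potential outcomes $Y(0),Y(1)$, and a potential treatment $A(z)\in\{0,1\}$ for every $z$ in an instrument space $\mathcal Z$. The shares $q_x=P(X=x)>0$ are known.

In round $t$ the experimenter sees $X_t$, chooses $Z_t$, and observes $A_t=A_t(Z_t)$ and $Y_t$. A *design* may use $X_t$, the whole history, and external randomization. A *procedure* is a design together with an estimator. The target is
$$\tau=\sum_xq_x\delta(x),\qquad \delta(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$

**Assumption 1 (Exclusion and Boundedness).** $Y_t=Y_t(A_t)$ and $|Y(0)|,|Y(1)|\le C$, where $C\ge1$.

**Assumption 2 (Unconfounded Compliance).** For all $z,z'\in\mathcal Z$,
$$\operatorname{Cov}\big(Y(1)-Y(0),\,A(z)-A(z')\mid X\big)=0.$$

This is the covariance form of the condition in [18, 21], imposed on every pair of instruments.

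Let $p(z,x)=\mathbb E[A(z)\mid X=x]$ be the *take-up function*. By Assumption 2, $\alpha(x)=\mathbb E[Y(A(z))-\delta(x)A(z)\mid X=x]$ does not depend on $z$. The residual
$$u_t=Y_t-\delta(X_t)A_t-\alpha(X_t)$$
therefore has mean zero given the history, $X_t$ and $Z_t$. It satisfies $|u_t|\le6C$.

Write $p_t=p(Z_t,X_t)$, and let $\bar p_x$ be its average over the rounds in stratum $x$. Define
$$J_x=\sum_{t:X_t=x}(p_t-\bar p_x)^2,\qquad V=\sum_x\frac{q_x^2}{J_x}.\tag{1}$$
Thus $V$ is the usual variance formula, at unit residual variance, for an analyst who is told $p$ after the experiment. For a binary instrument and a fixed policy, $TV$ converges to the first term of the bound in [18] at that residual variance. Their second term is absent because the shares are known.

**Notation:** We write $\psi(y)=\Pr(|N(0,1)|>y)$. Limits are as $T\to\infty$ with $M,q,C$ fixed. The instrument space, the model and the accuracy may change with $T$. Stochastic orders are uniform over the model, and sample sizes are rounded where needed.

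## 4 Efficiency Bounds for General Instrument Spaces

Let $\mathcal P$ be any class of take-up functions. Let $\mathcal M(\mathcal P)$ contain all laws that satisfy Assumptions 1 and 2, have $p\in\mathcal P$, and have $\operatorname{Var}(u\mid Z=z,X=x)\le1$ for all $z,x$. The minimax error probability is
$$R_T(\varepsilon)=\inf_{T\text{-round procedures}}\ \sup_{P\in\mathcal M(\mathcal P)}P(|\hat\tau-\tau|>\varepsilon).$$

A *take-up policy* is a design that never sees outcomes. The *take-up bandit* asks for such a policy that makes $V$ small:
$$B_T(\varepsilon)=\inf_{T\text{-round take-up policies}}\ \sup_{p\in\mathcal P}\ \mathbb E\,\psi\big(\varepsilon/\sqrt V\big).$$
This problem involves no confounding and no estimator. The policy is credited for the variation in take-up that it creates, whether or not it can identify that variation.

**Theorem 1 (Reduction to the Take-Up Bandit).** *Let $\mathcal Z$ and $\mathcal P$ be arbitrary, fix $\eta>0$, and let $\varepsilon\to0$.*

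*(a) $R_T(\varepsilon)\ge B_{(1+\eta)T}(\varepsilon)-o(1)$.*

*(b) If $\varepsilon\log^2T\to0$, then $R_{(2+\eta)T}(\varepsilon)\le B_T(\varepsilon)+o(1)$.*

The proof is in Appendix B.

**Drivers of the Bound.** No measure of the size of $\mathcal Z$ or $\mathcal P$ appears in the theorem. Ignorance of the first stage matters through the difficulty of choosing good instruments. Ignorance at the analysis stage costs at most a further factor of two, whereas with a given design its cost is unbounded [16].

Part (a) covers designs that react to outcomes. We construct least favorable outcomes that can be simulated exactly from a vanishing fraction of additional take-up observations. Any procedure can therefore be converted into a take-up policy.

**Removing the Factor of Two.** Call a sequence $v=v_T\to0$ *attainable* if, for every $\eta>0$, some procedures with $(1+\eta)T$ rounds satisfy
$$\limsup_T\sup_{P\in\mathcal M(\mathcal P)}P\big(|\hat\tau-\tau|>y\sqrt v\big)\le e^{-(1-o(1))y^2/2}\quad\text{as }y\to\infty.\tag{2}$$
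Any centered, uniformly asymptotically normal estimator with variance at most $v$ satisfies (2). Call $v$ *reachable* if, for every $\eta>0$, some take-up policies with $(1+\eta)T$ rounds satisfy $V\le(1+o_p(1))v$.

**Theorem 2 (Exact Reduction for Linear First Stages).** *Every attainable sequence is reachable.*

*Conversely, suppose that every $p\in\mathcal P$ has the form $p(z,x)=a_x+\langle\theta_x,z\rangle$. Let $\mathcal Z$ be either the Euclidean unit ball of $\mathbb R^m$, with $D=1$, or the cube $[-1,1]^m$, with $D=\log(2m)$. If $Dv\to0$ and $v$ is reachable, then $v$ is attainable.*

The proof is in Appendix C. The set of coefficients is arbitrary. It may, for example, impose sparsity or shared structure across strata.

## 5 Adaptive Assignment and Estimation

To *commit* to a pair of instruments in a stratum, give each to half of a batch of fresh units and compute the Wald ratio $(\bar Y_+-\bar Y_-)/(\bar A_+-\bar A_-)$. Stratum estimates are combined with weights $q_x$.

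### 5.1 Searching an Arbitrary Instrument Space

For Theorem 1(b), run a near-optimal take-up policy for $T$ rounds. In each stratum, let $\nu$ be the empirical distribution of the instruments used. Given a search budget $n$, put $\ell=\lceil\log_2n\rceil$.

**Algorithm 1: Search and Commit**

1. For each $j\ge0$ with $2^j\le n/\ell$, draw $2^j$ instruments independently from $\nu$. Give each to $n_j=\lfloor n/(\ell2^j)\rfloor$ units.
2. For each drawn instrument, record its take-up rate $\hat p$ and radius $e_j=\sqrt{\log n/n_j}$.
3. Let $z_+$ maximize $\hat p-e_j$ and let $z_-$ minimize $\hat p+e_j$, over all drawn instruments.
4. Commit to $(z_+,z_-)$, using as many units as the stratum received in the initial run.

### 5.2 Probing a Linear First Stage

Within a stratum, put $S_Y=\sum_t(Z_t-\bar Z)Y_t$ and $S_A=\sum_t(Z_t-\bar Z)A_t$. The oracle IV estimator is
$$\delta^\circ=\langle\theta,S_Y\rangle/\langle\theta,S_A\rangle.$$
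It depends on $\theta$ through only two linear functionals, which the experimenter can measure.

Let $\|\cdot\|$ be the norm whose unit ball is $\mathcal Z$. The operation $\mathrm{Probe}(w)$ gives each of $\pm w/\|w\|$ to $n$ fresh units and returns $\|w\|(\bar A_+-\bar A_-)/2$. It returns $0$ if $w=0$. Its mean is $\langle\theta,w\rangle$ and its standard deviation is at most $\|w\|/\sqrt n$.

**Algorithm 2: Probing**

1. Set $\hat J=\mathrm{Probe}(S_A)$ and $d_0=0$.
2. For $i=0,1$, set $d_{i+1}=d_i+\mathrm{Probe}(S_Y-d_iS_A)/\hat J$.
3. Return $d_2$.

The probes record no outcomes, and $n$ can be any fixed small fraction of $T$. The vector $\theta$ is never estimated.

### 5.3 Learning a Direction

The remaining procedures use one stratum. On the ball, suppose a lower bound $r\le\|\theta\|_2$ is known. To *explore with response $W$*, draw $Z_t$ uniformly from $\{\pm m^{-1/2}\}^m$ and let $\hat z$ be the unit vector along $\sum_tZ_tW_t$.

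**Algorithm 3: Euclidean Ball**

1. Explore with response $A$ for $n_0=T(Tr^2/m)^{-1/2}$ rounds.
2. Commit to $\pm\hat z$ for $n_0$ rounds, obtaining $\tilde\delta$. In this batch, regress $A$ on a constant and $Y-\tilde\delta A$. Let $\hat W(A,Y)$ be the fitted residual function and $\hat\omega$ its sample variance.
3. Explore with response $\hat W$ for $fT$ rounds, where $f=1/\big(1+\sqrt{1+Tr^2/(m^2\hat\omega)}\big)$.
4. Commit to the new $\pm\hat z$ for the remaining rounds.

**Algorithm 4: Factorial Encouragement**

1. For $n=T/2$ rounds, draw $Z_t$ uniformly from $\{\pm1\}^m$. Set $\hat z_j=\tanh\big(n^{-1/2}\sum_tZ_{tj}A_t\big)$.
2. Commit to $\pm\hat z$ for the remaining rounds.

If the factors are binary, interior points of the cube can be implemented by randomizing each factor.

## 6 Theoretical Guarantees with Many Instruments

Throughout this section $M=1$ and $p(z)=a+\langle\theta,z\rangle$, with $a\in(0,1)$ fixed. A design is *non-adaptive* if its instruments are chosen, possibly at random, before any data arrive.

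### 6.1 The Efficiency Bound on the Ball

Here the encouragement has $m$ components that share a quadratic budget $\|z\|_2\le1$. We work locally around a given outcome law, which exposes the role of confounding.

Fix a law $P_0$ for $(A,Y)$ with $\mathbb E_0A=a$ and $|Y|\le C_0$. Fix $\delta_0$, and take $C\ge3C_0+2|\delta_0|+1$. Define
$$\sigma^2=\operatorname{Var}_0(Y-\delta_0A),\quad\rho=\operatorname{Corr}_0(A,Y-\delta_0A),\quad\omega=a(1-a)(1-\rho^2),$$
and assume $\sigma,\omega>0$. Let $\mathcal N_T(\zeta)$ contain the laws satisfying Assumptions 1 and 2 for which:

- $r\le\|\theta\|_2\le2r$ and $|\tau-\delta_0|\le\zeta$;
- under every $z$, the law of $(A,Y)$ is within total variation $\zeta$ of $P_0$.

The concentration parameter of an isotropic design, measured against $\omega$, is $\mu^2=Tr^2/(m\omega)$.

**Theorem 3 (Adaptive Efficiency Bound with Many Instruments).** *Suppose $r\to0$, $m\to\infty$ and $\mu^2\to\infty$, at arbitrary relative rates. Put*
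$$v^*=\frac{\sigma^2}{\omega}\cdot\frac{\big(1+\sqrt{1+\mu^2/m}\big)^2}{\mu^4}.\tag{3}$$

*(a) For all $\zeta,y>0$, every sequence of $T$-round procedures satisfies*
$$\liminf_T\sup_{P\in\mathcal N_T(\zeta)}P\big(|\hat\tau-\tau|>y\sqrt{v^*}\big)\ge\psi(y).$$

*(b) Algorithm 3, which uses $r$ but neither $P_0$ nor $\delta_0$, satisfies*
$$\lim_{\zeta\downarrow0}\limsup_T\sup_{P\in\mathcal N_T(\zeta)}P\big(|\hat\tau-\tau|>y\sqrt{v^*}\big)\le\psi(y).$$

*(c) For non-adaptive designs, (a) holds with $\sigma^2/(\omega\mu^2)$ in place of $v^*$. For designs that ignore outcomes, (a) holds with $\omega$ replaced by $a(1-a)$ in both $\mu^2$ and (3).*

The proof is in Appendix D.

**Squaring the Concentration Parameter.** When $\mu^2\gg m$, the best direction is learned quickly and $v^*\sim\sigma^2/(Tr^2)$, the value for known $\theta$. When $\mu^2\ll m$, the normalized precision $\sigma^2/(\omega v^*)$ is asymptotic to $\mu^4/4$, against at most $\mu^2$ without adaptivity. Within this regime the error falls like $1/T$. The optimal design explores for half of the experiment, although the direction it finds is almost orthogonal to $\theta$.

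**Confounding Helps the Design.** The outcome residual explains part of the noise in take-up, and removing that part speeds up the search. For $\mu^2\ll m$, outcome feedback multiplies the variance bound by $1-\rho^2$. This agrees with Theorem 1, whose least favorable laws have $\rho\to0$.

### 6.2 Instance-Optimal Rates for Factorial Encouragement

Let $\mathcal Z=[-1,1]^m$ and $\|\theta\|_1\le\min(a,1-a)/2$. Define
$$\lambda_j=\sqrt T\,|\theta_j|,\qquad F=\sum_j\min(\lambda_j,\lambda_j^2).$$
Let $\mathcal P_\theta$ contain the take-up functions obtained by changing the signs of the coordinates of $\theta$.

**Theorem 4 (Optimal Rate for Factorial Encouragement).** *Suppose $F\to\infty$, and consider the model $\mathcal M(\mathcal P_\theta)$.*

*(a) Algorithm 4, which uses no knowledge of $\theta$, satisfies $\hat\tau-\tau=O_p(1/F)$.*

*(b) If $\varepsilon F\to0$, then $R_T(\varepsilon)\to1$, even though all the $|\theta_j|$ are known.*

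*(c) If $\varepsilon^2\sum_j\lambda_j^2\to0$, then the worst-case error probability of every non-adaptive procedure tends to $1$.*

The proof is in Appendix E. If all $\lambda_j\le1$, the adaptive precision $F^2$ is again the square of the non-adaptive bound. With $m\asymp\sqrt T$ factors of size $|\theta_j|\asymp1/m$, two batches give error of order $T^{-1/2}$. No non-adaptive design improves on $T^{-1/4}$.

## 7 Conclusion

Under our assumptions, designing an encouragement experiment reduces to a bandit problem on take-up. The reduction holds within a factor of two for arbitrary instruments, and exactly in the tail exponent for linear first stages on balls and cubes. Solving it shows that adaptivity can square the concentration parameter when the encouragement has many components. Appendix F lists the limitations.

## A Preliminaries

The letter $K$ denotes constants that depend only on fixed model quantities and on $\eta$. A weight is *predictable* if it is determined by the true law, the history, $X_t$ and $Z_t$.

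Let $\xi_t$ be martingale differences with $|\xi_t|\le b$, and let $w_t$ be predictable. Hoeffding's supermartingale gives, for all $\lambda,y>0$,
$$\Pr\Big(\Big|\sum_tw_t\xi_t\Big|\ge\frac{\lambda b^2}2\sum_tw_t^2+\frac{y^2}\lambda\Big)\le2e^{-y^2}.\tag{4}$$

Suppose $|\gamma_t|\le1$ is predictable and $f_t$ is bounded, with conditional mean $\bar f+o(1)$ uniformly in $t$. For any deterministic $J\to\infty$, taking $\lambda=J^{-1/2}$ in (4) gives
$$\sum_t\gamma_t^2f_t=\bar f\sum_t\gamma_t^2+o_p\Big(\sum_t\gamma_t^2+J\Big).\tag{5}$$

**Lemma 1 (Committed Batches).** *In stratum $x$, commit $n_x$ units to a pair with take-up difference $\Delta_x$, so that $J_x=n_x\Delta_x^2/4$. Suppose that residual variances are at most $\sigma^2$, that $\varepsilon\to0$, and that $V=O(\varepsilon^2)$. Then*
$$P(|\hat\tau-\tau|>\varepsilon)\le\psi\big(\varepsilon/(\sigma\sqrt V)\big)+o(1).$$

*Proof.* We have $J_x\ge q_x^2/V\to\infty$, and the Wald denominator is $\Delta_x(1+O_p(J_x^{-1/2}))$. Hence
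$$\hat\tau-\tau=\sum_xq_x(\bar u_{x+}-\bar u_{x-})/\Delta_x+o_p(\varepsilon).$$
The leading term is a sum of independent centered variables, each $O(V)=o(\varepsilon)$, with total variance at most $\sigma^2V$. Apply Lindeberg's theorem along subsequences on which this variance divided by $\varepsilon^2$ converges. If the limit is zero, use Chebyshev's inequality instead. ∎

The next lemma applies to adaptive designs because their assignment probabilities cancel from the posterior.

**Lemma 2 (Posterior Bounds).** *Let $\vartheta$ be $N(0,I_d)$ conditioned on $\mathcal K=\{\|\vartheta\|_2\le L\sqrt d\}$, with $L\ge4$. Suppose that on $\mathcal K$ the Hessian of the negative log-likelihood lies between $(1-\chi)G$ and $(1+\chi)G$. Here $\chi\le1/2$, and $G\succeq0$ depends on the data.*

*Let $\vartheta^*$ be the posterior mode, $\xi=\vartheta-\vartheta^*$, and $H_\pm=I+(1\pm\chi)G$. With probability at least $1-16/L^2$, we have $\|\vartheta^*\|_2\le L\sqrt d/2$, and the posterior density $\pi$ satisfies on $\mathcal K$*
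$$\sqrt{\det H_-}\,e^{-\xi^\top H_+\xi/2}\le(2\pi)^{d/2}\pi(\vartheta)\le\frac{\sqrt{\det H_+}}{1-4/L^2}\,e^{-\xi^\top H_-\xi/2}.\tag{6}$$

*If $d$ is fixed, $L\to\infty$ and $\chi\to0$, then every estimator of $\langle c,\vartheta\rangle$ errs by more than $\varepsilon$ with probability at least*
$$\mathbb E\,\psi\Big(\varepsilon\big/\sqrt{c^\top(I+G)^{-1}c}\Big)-o(1),\tag{7}$$
*where the remainder depends only on $d,L,\chi$.*

*Proof.* We first use a standard bound for strongly log-concave laws (compare [6]). Let $U$ be the negative log-posterior. Strong convexity and the optimality of $\vartheta^*$ give $\langle\nabla U(\vartheta),\xi\rangle\ge\|\xi\|_2^2$ on $\mathcal K$. The field $\xi e^{-U}$ has nonnegative outward flux, so the divergence theorem gives $\mathbb E[\langle\nabla U,\xi\rangle\mid\text{data}]\le d$.

Since $\mathbb E\|\vartheta\|_2^2\le d$, it follows that $\mathbb E\|\vartheta^*\|_2^2\le4d$. Markov's inequality gives the bound on the mode.

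On that event the mode is interior, so
$$\xi^\top H_-\xi\le2\big(U(\vartheta)-U(\vartheta^*)\big)\le\xi^\top H_+\xi.$$
The law $N(\vartheta^*,H_+^{-1})$ gives $\mathcal K$ mass at least $1-4/L^2$. Bounding the normalizing constant on both sides yields (6).

For fixed $d$, the upper bound in (6) is $1+o(1)$ times the density of $N(\vartheta^*,H_-^{-1})$. Moreover $H_-^{-1}\succeq(I+G)^{-1}$. Among intervals of a given length, the centered one has the largest Gaussian mass. This proves (7). ∎

## B Proof of Theorem 1

### B.1 Least Favorable Outcomes

Fix $p\in\mathcal P$. Let $(b_x,h_x)_{x\le M}=\varepsilon^{3/4}\vartheta$, with $\vartheta$ as in Lemma 2 for $d=2M$ and $L=\varepsilon^{-1/8}$. This prior does not depend on $p$. Each $b_x$ and $h_x$ is at most $\beta=\sqrt{2M}\,\varepsilon^{5/8}$ in absolute value. Put $\kappa=(1+\beta^2)^{-1/2}$.

In stratum $x$, take independent uniform variables $U,U'$ on $[0,1]$. Set $A(z)=\mathbf 1\{U\le p(z,x)\}$ and, for $i=0,1$,
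$$Y(i)=\begin{cases}\kappa&\text{if }2U'-1\le b_x+h_x(2U-1+i),\\-\kappa&\text{otherwise.}\end{cases}$$

Given $U$, the effect $Y(1)-Y(0)$ equals $2\kappa\operatorname{sign}(h_x)$ with probability $|h_x|/2$ and is zero otherwise. It is therefore independent of all potential treatments given $X$, and $\delta(x)=\kappa h_x$.

Averaging over $U\le p(z,x)$ and over $U>p(z,x)$ gives the same conditional mean:
$$\mathbb E[Y/\kappa\mid A,Z=z,X=x]=b_x+h_xp(z,x).\tag{8}$$
Thus $Y$ is independent of $A$ given $(Z,X)$. The residual variance is at most $\kappa^2(1+\beta^2)=1$, so the law belongs to $\mathcal M(\mathcal P)$.

Up to a constant, the log-likelihood is $\sum_t\log\{1+(Y_t/\kappa)(b_{X_t}+h_{X_t}p_t)\}$. Lemma 2 applies with $\chi=O(\beta)$ and a block-diagonal $G$ with blocks
$$G_x=\varepsilon^{3/2}\sum_{t:X_t=x}(1,p_t)^\top(1,p_t).$$
By the Schur complement formula,
$$\frac1{\varepsilon^{3/2}[(I+G_x)^{-1}]_{22}}=\min_c\Big\{\sum_{t:X_t=x}(p_t-c)^2+\varepsilon^{-3/2}(1+c^2)\Big\}\le J_x+2\varepsilon^{-3/2}.$$

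The derivative of $1/V$ with respect to $J_x$ is at most $q_x^{-2}$. For the target $\tau=\kappa\sum_xq_xh_x$, the argument of $\psi$ in (7) is therefore at most $(\varepsilon/\sqrt V+K\varepsilon^{1/4})/\kappa$. Since $\kappa\to1$, every procedure satisfies
$$\sup_{P\in\mathcal M(\mathcal P)}P(|\hat\tau-\tau|>\varepsilon)\ge\sup_{p\in\mathcal P}\mathbb E\,\psi(\varepsilon/\sqrt V)-o(1).\tag{9}$$
The expectation includes the prior, and the remainder is uniform over procedures.

### B.2 Simulating the Outcomes

Given a procedure, we construct a take-up policy. It draws $(b,h)$ from the prior and runs the procedure's design on synthetic outcomes in $\{\pm\kappa\}$. After a round with stratum $x$ and instrument $z$, it acts as follows.

- With probability $1-2\beta$, it draws the outcome with mean zero.
- With probability $2\beta$, it assigns $z$ to new arrivals until one belongs to stratum $x$. If that unit's take-up is $A'$, it draws the outcome with mean $\kappa(b_x+h_xA')/(2\beta)$.

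The synthetic outcome is conditionally independent of the original take-up and has the mean in (8). The simulation is therefore exact.

The expected number of extra rounds is $2\beta MT=o(T)$. Hence the simulation finishes within $(1+\eta)T$ rounds with probability $1-o(1)$. Extra rounds cannot decrease $J_x=\min_c\sum(p_t-c)^2$. So the bandit objective of this policy is at most the supremum on the right of (9), plus $o(1)$. This proves (a).

### B.3 Searching and Committing

**Lemma 3 (Search).** *Uniformly in $\nu$ and $p$, with probability $1-o(1)$ as $n\to\infty$, Algorithm 1 returns a pair with*
$$\big(p(z_+)-p(z_-)\big)_+\ge2\operatorname{sd}_\nu(p)-K\log^2n/\sqrt n.$$

*Proof.* There are at most $\ell$ levels, so the search uses at most $n$ units. By Hoeffding's inequality, every $\hat p$ is within its radius of $p$, except with probability $2/n$. On that event, $p(z_+)\ge p(z)-2e_j$ for each $z$ drawn at level $j$.

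Let $Q$ be the decreasing rearrangement of $p$ under $\nu$, and put $w_j=2^{-j}\log n$. If $w_j<1$, level $j$ contains an instrument with $p\ge Q(w_j)$, except with probability $1/n$.

Let $w_*$ be the smallest $w_j$, so that $1/n\le w_*\le2\ell\log n/n$. For $w\in[w_*,1)$, choose $j$ with $w/2<w_j\le w$. Then
$$\big(Q(w)-p(z_+)\big)_+^2\le4e_j^2\le\frac{16\,\ell\log^2n}{nw}.$$
For $w<w_*$, bound the left side by $1$. Integrating over $w$ gives $\mathbb E_\nu(p-p(z_+))_+^2\le K\log^4n/n$. The same bound holds for $\mathbb E_\nu(p(z_-)-p)_+^2$.

Clip $p$ to $[p(z_-),p(z_+)]$, or to the point $p(z_+)$ if that interval is empty. This changes $p$ by at most $K\log^2n/\sqrt n$ in $L^2(\nu)$. The clipped function has standard deviation at most half its range. ∎

Run a policy whose objective is within $o(1)$ of $B_T(\varepsilon)$, and let $N_x$ be its stratum counts. Apply Algorithm 1 with $n=\eta q_xT/2$. With probability $1-o(1)$, all strata finish within $(2+\eta)T$ rounds.

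Fix $L>0$. On the event $V\le L^2\varepsilon^2$,
$$\operatorname{sd}_\nu(p)=\sqrt{J_x/N_x}\ge\frac{q_x}{L\varepsilon\sqrt T}\gg\frac{\log^2T}{\sqrt T}.$$
By Lemma 3, the committed batch has information at least $(1-o(1))J_x$ with probability $1-o(1)$. By Lemma 1, its error probability is at most $\psi(\varepsilon/\sqrt V)+o(1)$.

On the complementary event, $\psi(\varepsilon/\sqrt V)\ge1-1/L$. The total error probability is thus at most $B_T(\varepsilon)+1/L+o(1)$. Letting $L\to\infty$ proves (b). ∎

## C Proof of Theorem 2

### C.1 Attainable Implies Reachable

Fix $y$ and apply Theorem 1(a) with $\varepsilon=y\sqrt v$. This gives take-up policies with $(1+\eta)^2T$ rounds such that, for each $\zeta>0$,
$$\limsup_T\sup_p\Pr\big(V>(1+\zeta)v\big)\le\frac{e^{-(1-o(1))y^2/2}}{\psi(y/\sqrt{1+\zeta})}.$$
The right side tends to zero as $y\to\infty$. A diagonal choice of $y\to\infty$ and $\zeta\to0$ proves reachability.

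### C.2 Stabilizing the Centering

For the converse, relabel the horizon of the given policy as $T$. After multiplying $v$ by $1+o(1)$, we may assume that $V\le v$ with probability $1-o(1)$. We work on this event, on which $vJ_x\ge q_x^2$.

The centering $\bar p_x$ is not predictable, which can inflate errors in adaptive regression [12]. A short replay removes this difficulty. Let $k=\eta T\min_xq_x/2$, with $\eta<1$. After the run, give the first $k$ instruments of each stratum to fresh units of that stratum. Substitute the new observations for the original ones.

The replay takes at most $\eta T$ rounds with probability $1-o(1)$ and leaves every $J_x$ unchanged. All sums below run over retained rounds.

Let $c_x$ be the average of $p$ over those $k$ instruments. It is determined before any retained round of stratum $x$. By Jensen's inequality,
$$(\bar p_x-c_x)^2\le J_x/k,\qquad\text{and hence}\qquad\sum_{t:X_t=x}(p_t-c_x)^2\le KJ_x.$$

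Let $\xi_t$ be either $u_t$ or $A_t-p_t$. Within stratum $x$, put $U_x=\sum(p_t-c_x)\xi_t$ and $U_x'=\sum\xi_t$. Fix $\zeta\in(0,1]$, and apply (4) with $\lambda=\zeta y\sqrt v$ and $\lambda=y/\sqrt T$ respectively. Except with probability $4Me^{-y^2}$, every stratum satisfies
$$|U_x|\le Ky\sqrt v\Big(\zeta J_x+\frac1{\zeta v}\Big),\qquad|U'_x|\le Ky\sqrt T,\tag{10}$$
where $K$ does not depend on $\zeta$. Consequently,
$$\frac{\big|\sum(p_t-\bar p_x)\xi_t\big|}{J_x}\le Ky\sqrt v\Big(\zeta+\frac1{\zeta vJ_x}+\frac1{\sqrt{vJ_x}}\Big).\tag{11}$$

Taking $\zeta=1$ shows that, in each stratum,
$$\langle\theta_x,S_A\rangle=J_x\big(1+O_p(\sqrt v)\big),\qquad\delta_x^\circ-\delta(x)=O_p(\sqrt v).\tag{12}$$
It also gives
$$\sum_xq_x\delta_x^\circ-\tau=\sum_tw_tu_t+o_p(\sqrt v),\tag{13}$$
where $w_t=q_x(p_t-\bar p_x)/J_x$ in stratum $x$. Note that $\sum_tw_t^2=V$.

### C.3 The Tail of the Oracle Estimator

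Fix a small $\zeta$. By (11), the strata with $vJ_x>\zeta^{-2}$ contribute at most $K\zeta y\sqrt v$ to the sum in (13). Replace their weights by zero.

In the other strata, write $w_t=\beta_x(p_t-c_x)+\beta'_x$, where
$$0\le\beta_x\le v/q_x,\qquad|\beta'_x|\le\sqrt{v/k}.$$
Round $\beta_x$ to a multiple of $\zeta^2v$, and round $\beta_x'$ to a multiple of $\zeta\sqrt{v/T}$. By (10), this changes $\sum w_tu_t$ by at most $K\zeta y\sqrt v$. It changes $w$ by at most $K\zeta\sqrt v$ in Euclidean norm.

Thus, when (10) holds, $|\sum w_tu_t|>y\sqrt v$ implies that the modified weights $w'$ satisfy
$$\Big|\sum_tw'_tu_t\Big|\ge(1-K\zeta)y\sqrt v,\qquad\sum_tw_t'^2\le(1+K\zeta)^2v.\tag{14}$$
The rounded coefficients lie in a deterministic grid whose size is bounded independently of $T$ and $y$. For each grid point, the weights are predictable and uniformly $o(\sqrt v)$.

Freedman's inequality [7] concerns a martingale with increments bounded by $b$. It states that the probability of exceeding $s$ in absolute value, while the predictable variance is at most $v'$, is at most $2\exp\{-s^2/(2v'+2bs/3)\}$. For each grid point, the limit superior of the probability of (14) is therefore at most
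$$2\exp\Big\{-\frac{(1-K\zeta)^2y^2}{2(1+K\zeta)^2}\Big\}.$$
Take a union bound, let $y\to\infty$, and then let $\zeta\to0$. This proves (2) for the oracle estimator.

### C.4 The Probes Reproduce the Oracle

Apply Algorithm 2 in each stratum, with $n$ a small fixed multiple of $T$ chosen so that the probes take at most $\eta T$ rounds with probability $1-o(1)$. We drop the index $x$.

For bounded martingale differences $\xi_t$, we have $\|\sum(Z_t-\bar Z)\xi_t\|=O_p(\sqrt{DT})$. On the ball this follows from orthogonality. On the cube it follows from Azuma's inequality and a union bound. In addition,
$$\Big\|\sum(Z_t-\bar Z)p_t\Big\|\le\sum|p_t-\bar p|\le\sqrt{TJ}.$$
Since $J\ge q_x^2/v$ and $Dv\to0$, these bounds give
$$\frac{\|S_A\|}{J\sqrt n}=O_p(\sqrt v),\qquad\frac{\|S_Y-\delta S_A\|}{J\sqrt n}=O_p(\sqrt D\,v).$$

Let $e_i$ be the error of the probe of $S_Y-d_iS_A$. Then
$$d_{i+1}-\delta^\circ=(d_i-\delta^\circ)\Big(1-\frac{\langle\theta,S_A\rangle}{\hat J}\Big)+\frac{e_i}{\hat J}.$$
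Together with (12), this yields
$$|d_{i+1}-\delta^\circ|\le O_p(\sqrt v)\big(|d_i-\delta^\circ|+|d_i-\delta|\big)+O_p(\sqrt D\,v).$$
Hence $d_1-\delta^\circ=O_p(\sqrt v)$, and then $d_2-\delta^\circ=O_p(\sqrt D\,v)=o_p(\sqrt v)$. The probed estimator inherits (2). As $\eta$ was arbitrary, $v$ is attainable. ∎

## D Proof of Theorem 3

Write $J^*=\sigma^2/v^*$ and $\gamma_t=\langle\theta,Z_t\rangle$. All norms in this appendix are Euclidean. Differentiation gives
$$\max_{0\le n\le S}(S-n)\frac{mn}{m+n}=\frac{S^2}{(1+\sqrt{1+S/m})^2},\tag{15}$$
with the maximum at $n=S/(1+\sqrt{1+S/m})$.

### D.1 No Design Collects More Than $J^*$

**Lemma 4 (Information Limit).** *Suppose that under instrument $z$ an observation has density $1+\langle\theta,z\rangle s$ with respect to a fixed law. Suppose $s=s_T$ is uniformly bounded and, under that law, has mean zero and second moment tending to $1/\omega$.*

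*Let $\theta=rg/\sqrt m$, where $g$ has the prior of Lemma 2 with $d=m$ and $L=r^{-1/2}$. In the regime of Theorem 3, every design satisfies $\sum_t\gamma_t^2\le(1+o_p(1))J^*$.*

*Proof.* We have $|\gamma_t|\le\sqrt r$. Lemma 2 therefore applies with $\chi=O(\sqrt r)$ and
$$G=\frac{r^2}m\sum_ts_t^2Z_tZ_t^\top,\qquad\operatorname{tr}G\le(1+o_p(1))\mu^2.$$
Let $\ell_1\ge\dots\ge\ell_m$ be the eigenvalues of $G$. Put
$$d_G=\sum_i\frac{\ell_i}{1+\ell_i},\qquad\bar d=\min(m,\mu^2).$$
Then $\bar d\to\infty$, and $d_G\le2\bar d$ with probability $1-o(1)$. Write $g=g^*+\xi$, where $g^*$ is the posterior mode.

*Step 1: the length of the mode.* Let $\lambda=\sqrt\chi+\bar d^{-1/2}$, which tends to zero. Integrate $e^{\lambda\|g\|^2/2}$ against the lower bound in (6), over $\|\xi\|\le L\sqrt m/2$. By symmetry, the factor $e^{\lambda\langle g^*,\xi\rangle}$ can only increase the integral. The law $N(0,(H_+-\lambda I)^{-1})$ gives this ball mass at least $1/2$. Hence
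$$\mathbb E\big[e^{\lambda\|g\|^2/2}\mid\text{data}\big]\ge\frac12e^{\lambda\|g^*\|^2/2}\sqrt{\frac{\det H_-}{\det(H_+-\lambda I)}}.$$

The left side has expectation at most $(1-\lambda)^{-m/2}$. By Markov's inequality, with probability $1-o(1)$,
$$\begin{aligned}\lambda\|g^*\|^2&\le2\log(2\bar d)+\sum_i\log\frac{1-\lambda+(1+\chi)\ell_i}{(1-\lambda)(1+(1-\chi)\ell_i)}\\&\le2\log(2\bar d)+\frac{(\lambda+2\chi)\,d_G}{(1-\lambda)(1-\chi)}.\end{aligned}$$
Thus $\|g^*\|^2\le d_G+o_p(\bar d)$.

*Step 2: the fluctuation around the mode.* We have $\log(\det H_+/\det H_-)\le2d_G$. Under $N(0,H_-^{-1})$, the form $\xi^\top G\xi$ is a sum of independent chi-squared variables with weights at most $2\ell_i/(1+\ell_i)$. The upper bound in (6) then gives
$$\mathbb E\big[e^{\xi^\top G\xi/8}\mid\text{data}\big]\le2e^{2d_G}.$$
So $\xi^\top G\xi=O_p(\bar d)$.

*Step 3: the budget.* Put $n=\operatorname{tr}G-\ell_1$. Concavity gives $d_G\le1+mn/(m+n)$. By Step 1 and (15),
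$$g^{*\top}Gg^*\le\ell_1\|g^*\|^2\le(1+o_p(1))J^*/\omega+o_p(\mu^2\bar d).$$
Since $J^*/\omega\ge\mu^2\bar d/6$, both this remainder and the term in Step 2 are negligible. Therefore
$$\sum_t\gamma_t^2s_t^2=g^\top Gg\le(1+o_p(1))J^*/\omega.$$
Apply (5) with $f_t=s_t^2$. ∎

### D.2 Lower Bounds

Let $u_0$ be $Y-\delta_0A$ centered under $P_0$. Put
$$c=\operatorname{Cov}_0(A,u_0)/\sigma^2,\qquad W=A-a-cu_0.$$
Then $\mathbb E_0W^2=\omega$ and $\mathbb E_0Wu_0=0$. Consider the observed-data laws
$$dP_z=\big(1+\langle\theta,z\rangle s_h\big)\,dP_0,\qquad s_h(A,Y)=\frac W\omega+\frac{hu_0}{\sigma^2}.\tag{16}$$
They satisfy $\mathbb E_zA=a+(1+hc)\langle\theta,z\rangle$ and $\mathbb E_zu_0=h\langle\theta,z\rangle$. Hence $\mathbb E_z[Y-\delta_hA]$ is constant in $z$, where $\delta_h=\delta_0+h/(1+hc)$.

**A causal model for (16).** Put $b=\min(a,1-a)$. With probability $b$, draw $Y(1)$ and $Y(0)$ independently from $P_0(Y\mid A=1)$ and $P_0(Y\mid A=0)$. Given these values, the unit takes treatment with probability
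$$\frac12+\frac{\langle\theta,z\rangle}b\Big\{a\,s_h(1,Y(1))-(1-a)\,s_h(0,Y(0))-(1+hc)\Big\}.$$
This lies in $[0,1]$ for small $\theta$ and $h$.

The other units are always-takers, with mass $a-b/2$, and never-takers, with mass $1-a-b/2$. Their observed outcomes follow the corresponding conditional laws of $P_0$. Both $a\,s_h(1,Y(1))$ and $-(1-a)s_h(0,Y(0))$ have mean $1+hc$. Integrating out the unobserved outcome therefore gives (16).

Give the always-takers and never-takers a common constant effect, chosen so that $\tau=\delta_h$. Their total mass is at least $1/2$, so our choice of $C$ permits this. Assumption 2 holds because $\mathbb E_z[Y-\tau A]$ is constant.

**The prior.** Fix $\eta\in(0,1)$ and let $\varepsilon=y\sqrt{v^*}$, which tends to zero. Draw $\theta$ as in Lemma 4, with $(1+\eta)r$ in place of $r$. Independently, draw $h=\varepsilon^{3/4}\vartheta$, with $\vartheta$ as in Lemma 2 for $d=1$ and $L=\varepsilon^{-1/8}$.

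Since $m\to\infty$, the resulting law lies in $\mathcal N_T(\zeta)$ with probability $1-o(1)$. Moreover $\tau=\delta_0+h+o(\varepsilon)$ uniformly.

Conditionally on $\theta$, the negative log-likelihood has second derivative $(1+o(1))\mathcal I$ in $h$, where
$$\mathcal I=\sum_t\gamma_t^2u_{0t}^2/\sigma^4.$$
By (7), the error probability is at least $\mathbb E\,\psi(\varepsilon\sqrt{\mathcal I})-o(1)$.

Conditionally on $h$, Lemma 4 applies with $s=s_h$, and it does so along every sequence $h\to0$. Replacing $r$ by $(1+\eta)r$ multiplies $J^*$ by at most $(1+\eta)^4$. Together with (5), this gives
$$\mathcal I\le(1+\eta)^4(1+o_p(1))/v^*.$$
The error probability is thus at least $\psi((1+\eta)^2y)-o(1)$. Letting $\eta\to0$ proves (a).

For (c), use the same prior with the corresponding $\varepsilon$. A non-adaptive design has
$$\mathbb E\,\mathcal I\le(1+\eta)^2(1+o(1))\,\omega\mu^2/\sigma^2.$$
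The function $\psi(\sqrt{\,\cdot\,})$ is convex and decreasing, so Jensen's inequality gives the claim. For a design that ignores outcomes, apply Lemma 4 to $A$ alone, with $s=(1+hc)(A-a)/\{a(1-a)\}$.

### D.3 Attainment

It suffices to consider sequences of laws in $\mathcal N_T(\zeta_T)$ with $\zeta_T\to0$.

Suppose we explore for $n$ rounds, where $nr^2/m\to\infty$. Let the response $W'$ be bounded and satisfy
$$\mathbb E[W'\mid z]=\text{const}+(1+o(1))\langle\theta,z\rangle,\qquad\mathbb EW'^2\to\omega'>0.$$

The component of $\sum Z_tW'_t$ along $\theta$ has mean $(1+o(1))n\|\theta\|/m$ and variance $O(n/m)$. It therefore equals $(1+o_p(1))n\|\theta\|/m$.

Each summand is bounded and has covariance at most $KI/m$. The squared norm of the centered sum thus has mean at most $n(\omega'+o(1))$ and variance $O(n+n^2/m)=o(n^2)$. This bounds the component orthogonal to $\theta$. Hence
$$\langle\theta,\hat z\rangle^2\ge(1-o_p(1))\,r^2\,\frac{nr^2}{nr^2+m^2\omega'}.\tag{17}$$

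We have $n_0=o(T)$ and $n_0r^2/m\to\infty$. By (17), the information in the second batch diverges. So $\tilde\delta\to\delta_0$ in probability, and the coefficients of $\hat W$ and the variance $\hat\omega$ converge to those of $W$.

Conditionally on the first two batches, (17) applies to the third batch with $\omega'=\omega$, since $f\mu^2\to\infty$. The information in the fourth batch is therefore at least
$$(1-o_p(1))(1-f)\,Tr^2\frac{f\mu^2}{f\mu^2+m}=(1-o_p(1))J^*,$$
by (15). The residual variances tend to $\sigma^2$, so Lemma 1 proves (b). ∎

## E Proof of Theorem 4

**Part (a).** Let $\xi_j=n^{-1/2}\sum_tZ_{tj}A_t$. The variables $Z_{tj}A_t$ are independent across $t$. They equal $\pm1$ with probabilities $(a\pm\theta_j)/2$ and are zero otherwise. Hence $\mathbb E\tanh\xi_j$ is an odd function of $\theta_j$, with derivative
$$\frac n2\,\mathbb E\big[\tanh(\xi_j'+n^{-1/2})-\tanh(\xi_j'-n^{-1/2})\big]\ge0,$$
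where $\xi'_j$ omits one round.

If $|\theta_j|\le n^{-1/2}$, then $\mathbb E\xi_j'^2\le2$, so the derivative is at least $\sqrt n/K$. It follows that $\Gamma=\sqrt T\langle\theta,\hat z\rangle$ has mean at least $F/K$.

To prove concentration, split $\Gamma$ into two parts. On coordinates with $\lambda_j>\sqrt F$, Chebyshev's inequality gives $\mathbb E|\hat z_j-\operatorname{sign}\theta_j|=o(1)$ uniformly. Their $\lambda_j$ sum to at most $F$, so this part is within $o_p(F)$ of its mean.

For the other coordinates, deleting round $t$ changes their part of $\Gamma$ by
$$\sqrt{T/n}\;A_t\sum_j\theta_j\tanh'(\xi_j')Z_{tj}+O\big(\sqrt T\|\theta\|_1/n\big).$$
The $Z_{tj}$ are independent signs, independent of $\xi'$, and $A_t^2\le1$. The Efron–Stein inequality therefore bounds the variance of this part by
$$2\sum_{j:\lambda_j\le\sqrt F}\lambda_j^2+K\le2F^{3/2}+K=o(F^2).$$

Thus $\Gamma\ge F/K$ with probability $1-o(1)$. The second batch then has information at least $F^2/K$, and Lemma 1 gives (a).

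**Part (b).** Give the coordinates of $\theta$ independent uniform signs. By Theorem 1(a) with $\eta=1$, it suffices to show that every $2T$-round take-up policy has $\mathbb EJ\le KF^2$. We use $J\le\sum_t\langle\theta,Z_t\rangle^2$.

The coordinates with $\lambda_j>1$ contribute at most $F/\sqrt T$ to $|\langle\theta,Z_t\rangle|$. For the rest we use a two-coordinate form of Assouad's argument.

Let $\Lambda$ be the likelihood, and put $s_{tj}=Z_{tj}(A_t-p_t)/\{p_t(1-p_t)\}$. Each factor of $\Lambda$ is affine in $\theta$, so
$$\partial_j\partial_k\Lambda=\Lambda\Big\{\Big(\sum_ts_{tj}\Big)\Big(\sum_ts_{tk}\Big)-\sum_ts_{tj}s_{tk}\Big\}.$$
Throughout the box $\prod_j[-|\theta_j|,|\theta_j|]$, the $s_{tj}$ are uniformly bounded martingale differences. By the Cauchy–Schwarz inequality, this mixed derivative has $L^1$ norm at most $KT$.

For $j\ne k$, integrate over the rectangle spanned by the four sign choices of $(\theta_j,\theta_k)$. This gives
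$$\big|\mathbb E[\theta_j\theta_kZ_{tj}Z_{tk}]\big|\le KT\theta_j^2\theta_k^2.$$
Summing over the coordinates with $\lambda_j\le1$,
$$T\,\mathbb E\Big(\sum_{j:\lambda_j\le1}\theta_jZ_{tj}\Big)^2\le F+KF^2.$$
Hence $\mathbb EJ\le KF^2$. If $\varepsilon F\to0$, then $\varepsilon\sqrt J\to0$ in probability, so $B_{2T}(\varepsilon)\to1$.

**Part (c).** Under the same random signs, a non-adaptive design has $\mathbb EJ\le\sum_j\lambda_j^2$. The claim follows from (9). ∎

## F Limitations

The number of strata is fixed and their shares are known. Estimating the shares adds an error $O_p(T^{-1/2})$. Continuous covariates, which [18] allow, are not covered. Assumption 2 becomes more demanding as the instrument space grows.

Theorems 1, 2 and 4 take the worst case over outcome laws with a common variance bound, so they do not measure gains from unequal residual variances. We have not shown that the factor of two or the logarithmic condition in Theorem 1(b) is necessary. Theorem 2 matches the tail exponent and does not assert a normal limit. For a general class $\mathcal P$, an optimal take-up policy may be hard to compute.

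Theorems 3 and 4 require one stratum and a linear first stage. The lower bound in Theorem 3 uses the covariance form of Assumption 2 and does not impose monotone compliance. All results are asymptotic, and we report no simulations.
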